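# The Optimal Regret of Private Online Convex Optimization with Gradient Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of $(\epsilon,\delta)$-differentially private online convex optimization against an oblivious adversary, for learners that see each loss through gradients at points they publish. For Lipschitz losses it is $\sqrt T+\min\{d^{1/4}\sqrt{T/\epsilon},\,d/\epsilon\}$, capped at $T$. We also find the rate for every smoothness constant $H\ge1$. The bound $O(\sqrt T)+\tilde O(d/\epsilon)$ is attained in polynomial time, with two gradients per round and no smoothness, by learning the shape of the noise used in tree aggregation. The matching lower bound allows polynomially many gradients per round, and shows that DP-FTRL is optimal among gradient methods whenever $T\le d^{3/2}/\epsilon$.

## 1 Introduction

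In online convex optimization (OCO), a learner predicts points $x_1,\dots,x_T$ in a convex set $W\subset\mathbb R^d$, and receives feedback about a convex loss $\ell_t$ after predicting $x_t$. Its performance is measured by

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\ell_t(x_t)-\min_{u\in W}\sum_{t=1}^T\ell_t(u).$$

When each loss belongs to a person, everything the learner publishes should be *differentially private* (Dwork et al., 2006). Without privacy the optimal regret is $\Theta(\sqrt T)$, and averaging the predictions gives the optimal rate for i.i.d. losses.

With privacy, the i.i.d. rate is $\tilde\Theta(1/\sqrt T+\sqrt d/\epsilon T)$ (Bassily et al., 2019). Zhang, Tran and Cutkosky (2022) attain it for smooth losses by placing a non-private online learner inside a private online-to-batch conversion. Their method evaluates two gradients of each loss, at points that can all be published. This raises two questions. Can such a method achieve the corresponding regret $\tilde O(\sqrt T+\sqrt d/\epsilon)$ on arbitrary loss sequences? And how much does smoothness matter?

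Private OCO was introduced by Jain et al. (2012). For linear losses, regret $\tilde O(\sqrt T+\sqrt d/\epsilon)$ follows from the method of Agarwal and Singh (2017). For convex losses there are three main bounds:

- DP-FTRL, a gradient method, achieves $\tilde O(d^{1/4}\sqrt{T/\epsilon})$ (Thakurta and Smith, 2013; Kairouz et al., 2021).
- Lazy sampling algorithms, which use the entire loss functions, achieve $\tilde O(\sqrt T+\sqrt d\,T^{1/3}/\epsilon^{2/3})$ (Asi et al., 2024).
- Asi et al. (2026) achieve $\tilde O(d^2\sqrt T+d^5/\epsilon)$, even under pure privacy, in time $T^{O(d)}$. They ask for a polynomial-time algorithm with polynomial dependence on $d$.

On the negative side, Menart and Nikolov (2025) prove lower bounds for optimizers that privatize each minibatch of gradients separately. Our model also allows arbitrary hidden state and noise that is correlated across rounds.

We show that for gradient methods and $H$-smooth losses, with $1\le H\le\infty$, the minimax regret on the unit ball is

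$$\tilde\Theta\left(\min\left\{T,\ \sqrt T+\min\Big\{\Big(\frac{HdT}{\epsilon^2}\Big)^{1/3},\ d^{1/4}\sqrt{\frac T\epsilon},\ \frac d\epsilon\Big\}\right\}\right).\tag{1}$$

The term $d/\epsilon$ comes from a new algorithm (Section 2), which answers the question of Asi et al. (2026) for approximate privacy. The other two terms come from DP-FTRL (Section 3). The bound (1) is at least as good as each of the three above, up to logarithms. Section 4 proves the matching lower bound. Thus the additive price of privacy for gradient methods is $d/\epsilon$ rather than $\sqrt d/\epsilon$, even for smooth losses.

### 1.1 Preliminaries

**Problem setup.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for absolute constants. The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors in $d$, $T$ and $1/\delta$.

**Assumption 1.** $W$ is a closed convex subset of the unit ball.

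**Assumption 2.** The losses $\ell_t:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz. They and their subgradient maps $\nabla\ell_t$ are fixed before the game starts.

**Assumption 3.** Each $\nabla\ell_t$ is $H$-Lipschitz, where $H\in[1,\infty]$. The value $H=\infty$ imposes no condition.

**Definition 1 ($q$-query learner).** In round $t$ the learner publishes $x_t\in W$. It then publishes at most $q$ points of $\mathbb R^d$ and receives $\ell_t$ and $\nabla\ell_t$ at these points. It has no other access to $\ell_t$. Its memory and computation are unrestricted.

Standard gradient feedback is the case $q=1$, with the query made at $x_t$.

**Differential privacy.** Two loss sequences are *neighbors* if they differ in one round. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

**Definition 2.** A learner is $(\epsilon,\delta)$-DP if the sequences $Y,Y'$ of all points it publishes on two neighbors satisfy $\Pr(Y\in E)\le e^\epsilon\Pr(Y'\in E)+\delta$ for every event $E$.

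We set
$$L=\log_2(4dT),\qquad \sigma=\frac4\epsilon\sqrt{8L\ln(2/\delta)}.$$
We use the following form of Rényi composition (Mironov, 2017; Feldman and Zrnic, 2021).

**Lemma 1.** *Suppose an algorithm releases $F_i+\mathcal N(0,\sigma_i^2I)$ for $i=1,2,\dots$, choosing the statistic $F_i$ and the scale $\sigma_i$ from earlier releases. Suppose that $\sum_i\|F_i-F_i'\|_2^2/\sigma_i^2\le\rho^2$ for all neighbors and every sequence of releases. Then the algorithm is $(\alpha,\alpha\rho^2/2)$-Rényi DP for all $\alpha>1$. If $\rho^2\le16L/\sigma^2$, it is $(\epsilon,\delta)$-DP.*

**Tree aggregation** (Dwork et al., 2010; Chan et al., 2011). Let $I_j=\{j-2^k+1,\dots,j\}$, where $2^k$ is the largest power of two dividing $j$. Each index lies in at most $L$ of the sets $I_1,\dots,I_T$, and each prefix $\{1,\dots,j\}$ is a disjoint union of at most $L$ of them.

On receiving its $j$-th vector $g_j$, a *tree* releases $\sum_{s\in I_j}g_s+\xi_j$, where $\xi_j\sim\mathcal N(0,\sigma^2I)$. It estimates a prefix sum by adding the corresponding releases. The noise $\xi_j$ appears in a run of consecutive prefixes, starting with the $j$-th.

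**Removing the constraint.** As in Cutkosky and Orabona (2018), we use a distance penalty. Let $f_t=\frac12(\ell_t+\mathrm{dist}(\cdot,W))$. This function is convex and $1$-Lipschitz, and one query to $\ell_t$ gives one subgradient of it. For $w\in\mathbb R^d$ and $u\in W$,
$$\ell_t(\Pi_Ww)-\ell_t(u)\le2\big(f_t(w)-f_t(u)\big).\tag{2}$$

## 2 Private Online Learning with Shaped Noise

DP-FTRL plays $y_t+n_t$, where $y_t$ is a follow-the-regularized-leader (FTRL) iterate and $n_t$ is tree noise. The noise is harmless in directions where the losses are flat and costly in directions where they are curved. We therefore measure curvature and strengthen the regularizer wherever we find it, which shrinks the noise in those directions.

To measure curvature, we query two points $w_t\pm A_t\zeta_t$, where $\zeta_t$ is fresh noise. This *probe* also solves a second problem. Tree noise is reused for many rounds, so later gradients may depend on it through the entire trajectory. We show that if the probe is slightly larger than the tree noise, then the cost of this dependence is controlled by the cost of the probe, which the learner observes.

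Gaussian curvature estimates, and restarting once the regret is sufficiently negative, are ideas from bandit convex optimization (Bubeck et al., 2017; Lattimore and György, 2023). The matrix square root below comes from AdaGrad (Duchi et al., 2011).

For $u\in\mathbb R^d$ let $\bar u=(u,1)$. For a $(d+1)\times(d+1)$ matrix $N$, let $N^\circ$ be its upper-left $d\times d$ block. For a $d\times(d+1)$ matrix $M$, let $M^\circ$ be its first $d$ columns. With $C_0$ a large absolute constant, set
$$R=\sqrt T+C_0\sigma dL^5,\qquad a=1500\,\sigma L^{3/2},\qquad\gamma=\frac1{5L^{3/2}}.$$
For $N\succeq R^2I$, let $\mu_N=\min_{\|u\|\le1}\bar u^\top N^{1/2}\bar u$ and define
$$\psi_N(u)=\tfrac12\big(\bar u^\top N^{1/2}\bar u+\mu_N\|u\|^2\big),\qquad P_N=(\nabla^2\psi_N)^{-1},\qquad A_N=a\,(N^\circ)^{-1/2}.$$

**Lemma 2.** *Let $R^2I\preceq N\preceq N'$. Then:*

1. *$0\le\psi_N\le\psi_{N'}$ and $\|A_{N'}A_N^{-1}\|\le1$.*
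2. *$\psi_N(u)\le\sqrt{2\,\bar u^\top N\bar u}$ whenever $\|u\|\le1$.*
3. *$P_N\preceq I/R$ and $P_N^2\preceq3A_N^2/a^2$.*

The learner runs *phases*, each from scratch, until the $T$ rounds are over. A phase consists of *epochs*, during which $N$ is constant. Each round takes $\mathrm{poly}(d,\log T)$ time and $O(1)$ projections onto $W$.

---

**Algorithm 1** One phase ($t$ counts rounds within the phase)

Set $N=R^2I$ and $G=0$. Start an epoch with an empty tree. For $t=1,2,\dots$:

1. Let $\tilde S_t$ be the tree's estimate of the sum of the earlier $g_s$ in this epoch. Set $w_t=\arg\min_{w\in\mathbb R^d}\langle G+\tilde S_t,w\rangle+\psi_N(w)$ and $A_t=A_N$. Predict $x_t=\Pi_Ww_t$.
2. Draw $\zeta_t\sim\mathcal N(0,I)$ conditioned on $\|\zeta_t\|\le3\sqrt d$. Query $g_t^\pm=\nabla f_t(w_t\pm A_t\zeta_t)$. Set $g_t=\frac12(g_t^++g_t^-)$ and $h_t=\frac12(g_t^+-g_t^-)$.
3. If $\|w_t\|\ge6$, end the phase.
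4. Set $M_t=A_t\sum_{s\in I_t}A_s^{-1}\zeta_s\,\big(h_s^\top,\,-\langle h_s,w_s\rangle\big)$. Release $M_t'=M_t+Z_t'$ and $M_t''=M_t+Z_t''$, where all noise entries are independent $\mathcal N(0,441\sigma^2d)$.
5. Let $Q_t$ project onto the left singular vectors of $\gamma (M_t')^\circ(N^\circ)^{-1/2}$ with singular value at least $2$.
6. If $Q_t=0$, give $g_t$ to the tree. Otherwise:
   - add $\gamma^2(M_t'')^\top Q_tM_t''$ to $N$;
   - add to $G$ the sum of the epoch's $g_s$, plus fresh noise $e\sim\mathcal N(0,\sigma^2I)$;
   - start a new epoch with an empty tree.

---

**Regret.** For the regret analysis only, we condition each tree noise on $\|\xi_j\|\le4\sigma\sqrt{dL}$ and each noise matrix on having norm at most $R/8$. By Gaussian concentration, each condition fails with probability at most $(4T)^{-6}$. The conditioned and original processes can therefore be coupled to agree with probability at least $1-1/T$, so their regrets differ by at most $4$.

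The conditioned noises remain independent and symmetric. Any $L$ of them have joint density at most twice the Gaussian density. Lemmas 3–5 refer to this conditioned process.

Fix $u\in W$ and a phase, and condition on the history before the phase. Let $y_t$ be defined like $w_t$, with the exact sum in place of $\tilde S_t$. Then $w_t=y_t+n_t$ with $n_t=-P_Nb_t$, where $b_t$ is the tree's error. Our choice of $R$ gives $\|n_t\|\le1$.

Define
$$c_t=\langle h_t,A_t\zeta_t\rangle,\qquad F_t=\tfrac12\sum_\pm f_t(w_t\pm A_t\zeta_t),\qquad\lambda_t(x)=F_t+\langle g_t,x-w_t\rangle-c_t.$$
The *probe cost* $c_t$ is nonnegative, because subgradients are monotone. The affine function $\lambda_t$ is the average of the tangents to $f_t$ at the two query points. Hence the *slack* $D_t=f_t(u)-\lambda_t(u)$ is nonnegative as well. Since $f_t(w_t)\le F_t$,
$$f_t(w_t)-f_t(u)\le\langle g_t,y_t-u\rangle+\langle g_t,n_t\rangle+c_t-D_t.\tag{3}$$

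Three lemmas control the terms of (3). Their proofs, and that of Lemma 2, are in Appendix A. The first says that the probes shrink fast enough.

**Lemma 3.** *In every phase, $\sum_t\operatorname{rank}Q_t\le3dL$, there are at most $4dL$ epochs, and $\sum_tc_t\le C\sigma dL^5$.*

The second says that the slack pays for the growth of the regularizer.

**Lemma 4.** *The last matrix $N$ of a phase satisfies*
$$\mathbb E\,\psi_N(u)\le2R+\mathbb E\sum_t(D_t+c_t)+C\sigma dL.$$

The third bounds the cost of the tree noise. It relies on the losses being fixed in advance.

**Lemma 5.** *Condition on the history before an epoch, and let $\tau$ be the length of the epoch. With sums over its rounds,*
$$\mathbb E\sum_t\langle g_t,n_t\rangle\le\mathbb E\sum_tc_t+\frac{\mathbb E\tau}{2R}+C\sigma L^{3/2}.$$

**Privacy.** The privacy guarantee needs only bounded gradients, and does not use convexity.

**Theorem 6.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

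*Proof.* Treat the $\zeta_t$ as public. All published points, the matrices $A_t$, and the boundaries of epochs and phases are functions of the $\zeta_t$ and the Gaussian releases. Fix these. Changing $\ell_s$ then changes only $g_s$ and $h_s$, which both have norm at most $1$.

The vector $g_s$ enters at most $L$ tree releases and one update of $G$. Each has sensitivity $2$ and noise scale $\sigma$.

The vector $h_s$ enters at most $2L$ matrix releases, and only if $\|w_s\|<6$. Since $\|A_tA_s^{-1}\|\le1$, each has Frobenius sensitivity at most $2\cdot3\sqrt d\cdot7$, against noise scale $21\sigma\sqrt d$.

The sum in Lemma 1 is therefore at most $4(3L+1)/\sigma^2\le16L/\sigma^2$. ∎

**Main Result.**

**Theorem 7.** *Under Assumptions 1 and 2, Algorithm 1 is an $(\epsilon,\delta)$-DP two-query learner with*
$$\mathrm{Regret}_T\le8\sqrt T+O\!\left(\frac{d\,\log^{5.5}(4dT)\sqrt{\log(2/\delta)}}{\epsilon}\right).$$

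**Remark 8.** On i.i.d. losses, the average prediction has excess risk $O(1/\sqrt T)+\tilde O(d/\epsilon T)$. This is a one-pass private online-to-batch method that needs no smoothness and publishes all its iterates. It attains the non-private rate once $T\ge\tilde\Omega(d^2/\epsilon^2)$.

*Proof of Theorem 7.* Fix a phase and let $n$ be its length. The points $y_t$ are FTRL iterates for the linear losses $g_t$, with an extra linear loss $e$ inserted between consecutive epochs.

By Lemma 2, the regularizers are nonnegative, nondecreasing and $R$-strongly convex. Adding a linear loss $v$ at an iterate $y$ raises the minimum of the FTRL objective by at least $\langle v,y\rangle-\|v\|^2/2R$. Increasing the regularizer does not lower this minimum. Telescoping, and using strong convexity at the end, gives
$$\sum\langle v,y-u\rangle\le\psi_N(u)+\frac1{2R}\sum\|v\|^2-\frac R2\|y^+-u\|^2.$$
Here the sums run over both kinds of losses, $N$ is the matrix used in round $n$, and $y^+=y_n-P_Ng_n$.

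Each $e$ is centered and independent of the past, and there are at most $4dL$ of them. Therefore
$$\mathbb E\sum_t\langle g_t,y_t-u\rangle\le\mathbb E\psi_N(u)+\frac{\mathbb En+4\sigma^2d^2L}{2R}-\frac R2\mathbb E\|y^+-u\|^2.$$

Substitute this into (3). Apply Lemma 4, apply Lemma 5 to each epoch, and then apply Lemma 3. The slack cancels, leaving
$$\mathbb E\sum_t\big(f_t(w_t)-f_t(u)\big)\le2R+C\sigma dL^5+\frac{\mathbb En}R-\frac R2\mathbb E\|y^+-u\|^2.$$
The constant $C$ does not depend on $C_0$. Taking $C_0\ge C$ makes the first two terms at most $3R$.

If the phase ends in step 3, then $\|y^+\|\ge6-\|n_n\|-1/R\ge4$, so $\frac R2\|y^+-u\|^2\ge3R$. The expected regret of the phase is thus at most
$$\frac{\mathbb En}R+3R\cdot\Pr(\text{the phase does not end in step 3}).$$
Only the last phase can fail to end in step 3, so the sum over phases is at most $T/R+3R$. By (2), $\mathrm{Regret}_T\le2T/R+6R+4$. ∎

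## 3 The Smooth Case

For shorter horizons we use DP-FTRL with a fixed step size $\eta$. It sets $w_t=-\eta\tilde S_t$, where $\tilde S_t$ is the tree's estimate of $\sum_{s<t}g_s$. It predicts $\Pi_Ww_t$ and queries $g_t=\nabla f_t(w_t)$.

The first bound below is that of Kairouz et al. (2021). The second uses the noise-free iterates, as do Koloskova et al. (2023) in their analysis of correlated noise.

**Theorem 9.** *Let $\sigma_1=\sigma\sqrt L$. This one-query learner is $(\epsilon,\delta)$-DP. Under Assumptions 1 and 2, a suitable $\eta$ gives $\mathrm{Regret}_T=O(d^{1/4}\sqrt{\sigma_1T})$. If $W$ is the unit ball and Assumption 3 also holds, a suitable $\eta$ gives*
$$\mathrm{Regret}_T=O\big(\sqrt{\sigma_1T}+(H\sigma_1^2dT)^{1/3}\big).$$

**Remark 10.** If $T\le\sigma_1d^2$, then $\sqrt{\sigma_1T}\le(H\sigma_1^2dT)^{1/3}$. If $T>\sigma_1d^2$, then $(HdT/\epsilon^2)^{1/3}\ge d/\epsilon$. So Theorems 7 and 9, together with the trivial bound $2T$, give the upper bound in (1).

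*Proof of Theorem 9.* Privacy follows from Lemma 1. Write $w_t=y_t+n_t$ with $y_t=-\eta\sum_{s<t}g_s$. We compare with the noisy point $u+n_t$. By convexity and the regret bound for gradient descent,
$$\sum_t\big(f_t(w_t)-f_t(u+n_t)\big)\le\sum_t\langle g_t,y_t-u\rangle\le\frac1{2\eta}+\frac{\eta T}2.$$

The vector $n_t$ is a centered isotropic Gaussian with $\mathbb E\|n_t\|^2\le r^2$, where $r=\eta\sigma_1\sqrt d$. Hence $\mathbb Ef_t(u+n_t)-f_t(u)\le r$. Taking $\eta=(\sigma_1\sqrt d\,T)^{-1/2}$ gives the first bound.

In the smooth case, $\mathbb E\ell_t(u+n_t)-\ell_t(u)\le Hr^2/2$. For the unit ball, $\mathrm{dist}(u+n_t,W)\le|\langle u,n_t\rangle|+\|n_t\|^2/2$. By (2),
$$\mathrm{Regret}_T\le\frac1\eta+\eta T+\eta\sigma_1T+H\eta^2\sigma_1^2dT.$$
Take $\eta=\min\{(\sigma_1T)^{-1/2},(H\sigma_1^2dT)^{-1/3}\}$. ∎

## 4 Lower Bound

We divide time into blocks, each with a hidden direction that a private learner cannot find before the block ends. We first consider *ideal* losses, under which the learner gains almost nothing. We then delete every tangent of these losses that is unfavorable to a chosen comparator. The learner never queries a deleted tangent, so it cannot notice the change.

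The deletion adapts the wall function of Bubeck et al. (2019). Menart and Nikolov (2025) use a related penalty on noise.

The only consequence of privacy that we need is a tail version of the fingerprinting lemma (Bun et al., 2014; Dwork et al., 2015). It is proved in Appendix B.

**Lemma 11.** *Let $d\ge192$ and $\beta\in(0,1]$. Let $v,\xi_1,\dots,\xi_m$ be independent $\mathcal N(0,I/d)$ vectors, with $m\le\sqrt d/(32\beta\epsilon)$. If $\hat x$ is an $(\epsilon,\delta)$-DP function of $(\beta v+\xi_i)_{i\le m}$ and $\|\hat x\|\le1$, then*
$$\Pr\big(\langle\hat x,v\rangle\ge1/8\big)\le\delta\sqrt d/\epsilon+e^{-d/512}.$$

**Theorem 12.** *Let $W$ be the unit ball, $H\in[1,\infty]$, $\Lambda=\ln(2qdT)$ and $\delta\le c\epsilon/(qd^3T)$. For every $(\epsilon,\delta)$-DP $q$-query learner, there are losses satisfying Assumptions 2 and 3 with*
$$\mathrm{Regret}_T\ge c\min\left\{T,\ \sqrt T+\min\Big\{\Big(\frac{HdT}{\epsilon^2}\Big)^{1/3},\ d^{1/4}\sqrt{\frac T\epsilon},\ \frac d{\epsilon\Lambda}\Big\}\right\}.$$

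**Remark 13.** This establishes (1) for all $2\le q\le\mathrm{poly}(d,T)$ and all $\delta$ in the stated range. For $q=1$ and non-smooth losses, it matches DP-FTRL whenever $T\le d^{3/2}/\epsilon$. It also shows that the i.i.d. rate of Zhang et al. (2022) cannot be deduced from the worst-case regret of any private gradient method, even when $H=1$.

*Proof of Theorem 12.* The bound $c\sqrt T$ is the classical one for linear losses.

Next, take $\ell_t(x)=\pm\langle e_1,x\rangle$, with one random sign, in the first $\min\{T,\lceil1/(4\epsilon)\rceil\}$ rounds, and zero afterwards. Changing one loss changes the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. So in these rounds the two laws of $x_t$ are within $1/2$ of each other, and the regret is at least $c\min\{T,1/\epsilon\}$.

These two bounds prove the theorem when $d<C_1\Lambda$, where $C_1$ is a large constant. Assume from now on that $d\ge C_1\Lambda$.

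**Step 1: the two games.** Choose positive integers $K,m$ and reals $\beta,\Delta$ with
$$K\le\frac d{C_1\Lambda},\qquad \beta=\min\Big\{1,\frac H{\sqrt K}\Big\},\qquad m\le\frac{\sqrt d}{32\beta\epsilon},\qquad Km\le T,\qquad\Delta=\frac\beta{8\sqrt K}.\tag{4}$$
We use $K$ blocks of $m$ rounds, followed by zero losses.

Let $v_1,\dots,v_K$ and $\xi_1,\dots,\xi_{Km}$ be independent $\mathcal N(0,I/d)$ vectors. Let $\Pi_j$ project onto $\mathrm{span}(v_1,\dots,v_{j-1})^\perp$, and put
$$u=\frac1{2\sqrt K}\sum_{j=1}^K\Pi_jv_j.$$
For $t$ in block $j$, let $z_t=\beta v_j+\xi_t$. Let $\tilde z_t=\Pi_jz_t$ if $\|z_t\|\le2$, and $\tilde z_t=0$ otherwise.

With $B_j=\{w\in\mathrm{range}\,\Pi_j:\|w\|\le\beta\}$, define the ideal and real losses
$$\ell_t^{\rm id}(x)=\max_{w\in B_j}\Big[\langle w-\tilde z_t,x\rangle-\frac{\|w\|^2}{2H}\Big],\qquad\ell_t(x)=\max_{\substack{w\in B_j\\\langle w,u\rangle\le\Delta}}\Big[\langle w-\tilde z_t,x\rangle-\frac{\|w\|^2}{2H}\Big].$$
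Both are convex, $3$-Lipschitz and zero at the origin. Both are $H$-smooth, being conjugates of $1/H$-strongly convex functions. We divide by $3$ at the end of the proof.

In both games the oracle returns $w-\tilde z_t$, where $w$ is the maximizer of least norm. For a point $x$ published in block $j$, put $\hat x=\Pi_jx/\|\Pi_jx\|$, with $\hat x=0$ if $\Pi_jx=0$. The ideal maximizer is $w=r\hat x$ for some $r\in[0,\beta]$. It satisfies $\langle w,u\rangle\le\Delta$ whenever
$$\langle\hat x,v_j\rangle\le\frac18\qquad\text{and}\qquad\sum_{i>j}\langle\hat x,\Pi_iv_i\rangle\le\frac18.\tag{5}$$
In that case the two losses have the same value and the same returned subgradient at $x$.

**Step 2: the games agree.** Run the learner on the ideal losses, and consider a point published in block $j$. Condition on the data of the earlier blocks. The point is then a DP function of the $z_t$ in block $j$, since each $z_t$ affects only one ideal loss. Lemma 11 therefore bounds the probability that the first condition in (5) fails.

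The point is independent of $v_{j+1},\dots,v_K$. So the sum in the second condition is a martingale with conditionally Gaussian increments of variance at most $1/d$. It exceeds $1/8$ with probability at most $e^{-d/(128K)}$.

Let $\mathcal E$ be the event that every point published during the $K$ blocks satisfies (5), and that all $\|v_j\|$ and $\|z_t\|$ are at most $2$. A union bound gives
$$\pi:=\Pr(\mathcal E^c)\le2qT\Big(\frac{\delta\sqrt d}\epsilon+e^{-d/512}+e^{-d/(128K)}\Big)+2Te^{-\Omega(d)}.$$
Since $\Delta\ge1/(8d)$, we can make $\sqrt\pi/\Delta$ smaller than any given absolute constant by choosing $C_1$ large and the constant in the bound on $\delta$ small.

Give the learner the same randomness in both games. On $\mathcal E$, induction over the queries shows that it publishes the same points and pays the same losses in both.

**Step 3: the regret.** Let $t$ be in block $j$, and let $x_t$ be the prediction in the ideal game. On $\mathcal E$, the choice $w=\beta\hat x_t/8$ gives
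$$\ell_t^{\rm id}(x_t)\ge-\frac{\beta^2}{128H}-\langle\xi_t,\Pi_jx_t\rangle\ge-\frac\Delta{16}-\langle\xi_t,\Pi_jx_t\rangle.$$
On $\mathcal E$ we also have $u\in W$, because the vectors $\Pi_jv_j$ are orthogonal. Moreover $\ell_t(u)\le\Delta-\langle\Pi_jz_t,u\rangle$.

The vector $\xi_t$ is independent of $\Pi_jx_t$, so $\mathbb E\langle\xi_t,\Pi_jx_t\rangle=0$. Also,
$$\mathbb E\langle\Pi_jz_t,u\rangle=\frac{\beta}{2\sqrt K}\cdot\frac{d-j+1}d\ge3\Delta.$$
Both inner products have bounded second moments. By Cauchy–Schwarz, restricting their expectations to $\mathcal E$ changes them by at most $C\sqrt\pi$. Off $\mathcal E$, the regret against the origin is at least $-3$ per round.

The expected regret in the real game is therefore at least
$$Km\big(2\Delta-\Delta/16-C\sqrt\pi\big)\ge Km\Delta=m\beta\sqrt K/8.$$
Some fixed realization of the losses attains this value.

**Step 4: parameters.** Let $\kappa=\epsilon T/\sqrt d$. If $\kappa<1$, take $K=1$ and $m=\min\{T,\lfloor\sqrt d/(32\epsilon)\rfloor\}$. The regret is then at least $cT$. Otherwise take
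$$K=\Big\lfloor\min\Big\{\kappa,\ (H\kappa)^{2/3},\ \frac d{C_1\Lambda}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac{\sqrt d}{32\beta\epsilon}\Big\rfloor.$$
Then $Km\le\frac{\sqrt d}{32\epsilon}\max\{K,K^{3/2}/H\}\le T$, so (4) holds. The regret is at least $c\sqrt{dK}/\epsilon$. Up to constants, the three candidates for $K$ give $d^{1/4}\sqrt{T/\epsilon}$, $(HdT/\epsilon^2)^{1/3}$ and $d/(\epsilon\sqrt\Lambda)$. ∎

## 5 Conclusion

Equation (1) gives the optimal regret of private gradient methods for every horizon, every dimension and every $H\ge1$. For non-smooth losses, DP-FTRL is optimal until its regret reaches about $d/\epsilon$. Beyond that point, learning the shape of the noise keeps the cost of privacy at $\tilde O(d/\epsilon)$. Smoothness delays this transition but does not lower the final cost.

**Limitations:** The lower bound uses the fact that query points are published and that earlier losses are not queried again. We do not determine the minimax regret of learners with unrestricted access to the losses. Algorithm 1 uses two gradients per round, possibly outside $W$, and we do not know whether one gradient suffices for Theorem 7. We have not optimized the logarithmic factors.

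## A Proofs for the Regret Bound (Section 2)

### A.1 Proof of Lemma 2

The matrix square root is operator monotone, so $\mu_N$ and $\psi_N$ increase with $N$. Also $A_{N'}^2\preceq A_N^2$, which is equivalent to $\|A_{N'}A_N^{-1}\|\le1$. This proves part 1.

For $\|u\|\le1$ we have $\psi_N(u)\le\bar u^\top N^{1/2}\bar u\le\|\bar u\|\sqrt{\bar u^\top N\bar u}$. This proves part 2.

For part 3, write the first $d$ rows of $N^{1/2}$ as $(X,v)$. Then $X\succeq RI$ and $N^\circ=X^2+vv^\top$. The Hessian of $\psi_N$ is $Y=X+\mu_NI\succeq RI$.

The minimizer $u_0=-Y^{-1}v$ of $\psi_N$ satisfies
$$\mu_N\|u_0\|^2\le2\psi_N(u_0)\le2\min_{\|u\|\le1}\psi_N(u)\le2\mu_N.$$
Hence $vv^\top=Yu_0u_0^\top Y\preceq2Y^2$. Since $X$ and $Y$ commute, $X^2\preceq Y^2$. Thus $N^\circ\preceq3Y^2$, and inverting gives $P_N^2\preceq3A_N^2/a^2$. ∎

### A.2 Proof of Lemma 3

Let $N_t$ be the matrix at the start of round $t$. Each noise matrix has norm at most $R/8$, and $N_t^\circ\succeq R^2I$.

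If $Q_t$ has rank $k$, then $\gamma Q_t(M_t'')^\circ(N_t^\circ)^{-1/2}$ has $k$ singular values of at least $7/4$. The update therefore multiplies $\det N^\circ$ by at least $4^k$. On the other hand $\|M_t^\circ\|\le3\sqrt d\,T$, so $N^\circ\preceq17dT^3R^2I$ at all times. Hence
$$\ln\det(N^\circ/R^2)\le3dL.\tag{6}$$
This bounds the total rank and the number of epochs.

For the probe cost, decompose
$$M_t=Q_t(M_t''-Z_t'')+(I-Q_t)(M_t'-Z_t').$$
After the update, the four terms give
$$\|\gamma M_t^\circ(N_{t+1}^\circ)^{-1/2}\|\le1+\tfrac18+2+\tfrac18\le4.$$

Let $V_s$ be the symmetric part of $A_s^{-1}\zeta_sh_s^\top$, so that $c_s=\operatorname{tr}(A_s^2V_s)$. Since $\|A_{t+1}A_t^{-1}\|\le1$,
$$\Big\|A_{t+1}\Big(\sum_{s\in I_t}V_s\Big)A_{t+1}\Big\|\le\|M_t^\circ A_{t+1}\|\le\frac{4a}\gamma.$$
Thus $\sum_{s\in I_t}V_s\preceq(4a/\gamma)A_{t'}^{-2}$ for every $t'>t$.

The set $\{1,\dots,t-1\}$ is a disjoint union of at most $L$ such intervals. Also $\|A_tV_tA_t\|\le3\sqrt d\,a/R\le4a/\gamma$. Therefore
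$$V_{1:t}:=\sum_{s\le t}V_s\preceq\theta A_t^{-2},\qquad\theta=8aL/\gamma\le C\sigma L^4.$$

Let $n$ be the length of the phase. Summing by parts, and using $A_t^2\succeq A_{t+1}^2$,
$$\begin{aligned}\sum_{t\le n}c_t&=\operatorname{tr}(A_n^2V_{1:n})+\sum_{t<n}\operatorname{tr}\big((A_t^2-A_{t+1}^2)V_{1:t}\big)\\&\le\theta d+\theta\sum_{t<n}\operatorname{tr}\big(I-N_t^\circ(N_{t+1}^\circ)^{-1}\big).\end{aligned}$$
By the inequality $1-x\le\ln(1/x)$ and (6), the last sum is at most $3dL$. ∎

### A.3 Proof of Lemma 4

Let $\Omega=\mathbb E\sum_t(D_t+c_t)$ and $r_s=\langle h_s,u-w_s\rangle$. We first show that
$$|r_s|\le D_s+c_s.\tag{7}$$
Drop the index $s$ and put $z=A\zeta$. The quantities
$$D^\pm=f(u)-f(w\pm z)-\langle g^\pm,u-w\mp z\rangle$$
are nonnegative and have average $D$. Moreover
$$D^--D^+=2r+\big[f(w+z)-f(w-z)-2\langle g,z\rangle\big].$$
By convexity, $f(w+z)-f(w-z)$ lies between $2\langle g^-,z\rangle$ and $2\langle g^+,z\rangle$. So the bracket has absolute value at most $2\langle h,z\rangle$, which proves (7).

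By Lemma 2 and the update rule,
$$\psi_N(u)\le2R+\sqrt2\gamma\Big(\sum_t\|M_t\bar u\|^2\Big)^{1/2}+\sqrt2\gamma\Big(\sum_t\|Q_tZ_t''\bar u\|^2\Big)^{1/2}.\tag{8}$$
The matrix $Z_t''$ is independent of $Q_t$ and of the past. The conditional mean of $\|Q_tZ_t''\bar u\|^2$ is therefore at most $C\sigma^2d\operatorname{rank}Q_t$. By Lemma 3, the last term of (8) has expectation at most $C\sigma d\sqrt L$.

For the middle term, note that
$$M_t\bar u=\sum_{s\in I_t}A_tA_s^{-1}\zeta_sr_s.$$
Redefine $r_s=0$ if $\|w_s\|\ge6$ or if the phase has ended, and keep $A_s$ constant after it ends. Both events are decided before $\zeta_s$ is drawn. The display now defines $M_t\bar u$ for all $t\le T$, and $|r_s|\le7$.

Let $m_s$ be the conditional mean of $\zeta_sr_s$, given everything before $\zeta_s$ is drawn. The density of $\zeta_s$ is at most $9/8$ times the Gaussian density. Splitting any one-dimensional marginal of $\zeta_s$ at level $\sqrt{2L}$ gives
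$$\mathbb E\|m_s\|\le\sqrt{2L}\,\mathbb E|r_s|+7/T.$$

Write $M_t\bar u=U_t+U_t'$, where $U_t=\sum_{s\in I_t}A_tA_s^{-1}m_s$. By (7),
$$\mathbb E\sum_t\|U_t\|\le L\sum_s\mathbb E\|m_s\|\le\sqrt2L^{3/2}\Omega+7L.$$

The vector $U_t'$ is obtained by starting from zero and iterating
$$U\mapsto A_sA_{s-1}^{-1}U+(\zeta_sr_s-m_s),\qquad s\in I_t.$$
Each step applies a contraction that is known before $\zeta_s$ is drawn, and then adds a conditionally centered vector. Hence $\mathbb E\|U_t'\|^2\le\sum_{s\in I_t}\mathbb E\|\zeta_sr_s\|^2$, and $\mathbb E\sum_t\|U_t'\|^2\le63dL\,\Omega$.

Combining the two parts,
$$\mathbb E\Big(\sum_t\|M_t\bar u\|^2\Big)^{1/2}\le\sqrt2L^{3/2}\Omega+7L+\sqrt{63dL\,\Omega}\le3L^{3/2}\Omega+23dL.$$
Since $3\sqrt2\gamma L^{3/2}\le1$, the lemma follows from (8). ∎

### A.4 Proof of Lemma 5

We use two facts about a standard Gaussian vector $Z$ and a symmetric convex set $\mathcal K$.

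- If $\Pr(Z\in\mathcal K)=p>1/2$ and $r\ge1$, then $\Pr(Z\notin r\mathcal K)\le p\,((1-p)/p)^{(r+1)/2}$ (Borell, 1974).
- A centered Gaussian with covariance at most $I$ lies in $\mathcal K$ with probability at least $\Pr(Z\in\mathcal K)$ (Anderson, 1955).

Number the rounds from the start of the epoch. The matrices $P=P_N$ and $A=A_N$ are fixed, and $y_{t+1}=y_t-Pg_t$. We use this formula to define $y_{\tau+1}$ too. Draw all tree noises in advance, so that $n_t$ is defined for every $t$.

Let $p_t=\Pr(\tau\ge t)$, and let $\mathbb E_t$ denote expectation conditioned on $\tau\ge t$. Write $\mathrm{Cov}_t(X,Y)=\mathbb E_t\langle X-\mathbb E_tX,Y\rangle$.

Rounds with $p_t<T^{-2}$ contribute at most $1$ in total. So we consider only $t\le t_*$, where $t_*$ is the last round with $p_t\ge T^{-2}$. For these rounds,
$$\mathbb E\big[1_{\tau\ge t}\langle g_t,n_t\rangle\big]=p_t\,\mathrm{Cov}_t(g_t,n_t)+\mathbb E\big[1_{\tau\ge t}\langle g_t,\mathbb E_tn_t\rangle\big].\tag{9}$$

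**Step 1: the probe dominates the tree noise.** Let $\hat w=\mathbb E_tw_t$ and $\hat\lambda=\mathbb E_t\lambda_t$, and define
$$\phi(v)=(f_t-\hat\lambda)(\hat w+Av).$$
Because $f_t$ is fixed in advance, $\phi$ is a deterministic, nonnegative convex function.

Let $\Gamma=\mathbb E\phi(\zeta_t)$. The probe is symmetric, and is independent of $w_t$ and of the event $\tau\ge t$. By Jensen's inequality, $\mathbb Ef_t(\hat w+A\zeta_t)\le\mathbb E_tF_t$. Hence
$$\Gamma\le\mathbb E_tF_t-\hat\lambda(\hat w)=\mathrm{Cov}_t(g_t,y_t)+\mathrm{Cov}_t(g_t,n_t)+\mathbb E_tc_t.\tag{10}$$

Consider the symmetric convex set
$$\mathcal K=\{v:\ \|v\|\le3\sqrt d,\ \ \phi(v)+\phi(-v)\le16\Gamma\},$$
and let $\|\cdot\|_{\mathcal K}$ be its gauge. By Markov's inequality, its standard Gaussian measure is at least $\frac89\cdot\frac78=\frac79$.

By Lemma 2, the law of $A^{-1}n_t$ is at most twice that of a centered Gaussian with covariance at most $s^2I$, where $s=\sqrt{3L}\,\sigma/a$. The two Gaussian facts and the bound $p_t\ge T^{-2}$ give
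$$\Pr\big(\|A^{-1}n_t\|_{\mathcal K}>rs\ \big|\ \tau\ge t\big)\le2T^2e^{-r/2}\qquad(r\ge1).$$
At $r=6L$ this is at most $T^{-2}$. Integrating the tail gives $\mathbb E_t\|A^{-1}n_t\|_{\mathcal K}\le7Ls$.

Since $64\cdot13Ls\le1$, the vector $v=64A^{-1}(n_t-\mathbb E_tn_t)$ lies in $\mathcal K$ except with conditional probability $T^{-2}$. In all cases, $\phi(v)\le\phi(0)+2\|Av\|\le\Gamma+256$. Using $\lambda_t\le f_t$,
$$64\,\mathrm{Cov}_t(g_t,n_t)=\mathbb E_t\big[(\lambda_t-\hat\lambda)(\hat w+Av)\big]\le\mathbb E_t\phi(v)\le16\Gamma+256T^{-2}.$$
Together with (10), this yields
$$\mathrm{Cov}_t(g_t,n_t)\le\tfrac13\big(\mathrm{Cov}_t(g_t,y_t)+\mathbb E_tc_t\big)+6T^{-2}.\tag{11}$$

**Step 2: the covariance with $y_t$ telescopes.** Let $\Phi_t=p_t\,\mathbb E_t\|y_t-\mathbb E_ty_t\|_{P^{-1}}^2$, with $\Phi_t=0$ if $p_t=0$. Then $\Phi_1=0$.

The conditional mean minimizes the expected squared distance, and $\{\tau\ge t+1\}\subset\{\tau\ge t\}$. Therefore
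$$\Phi_{t+1}\le p_t\,\mathbb E_t\|y_{t+1}-\mathbb E_ty_{t+1}\|_{P^{-1}}^2\le\Phi_t-2p_t\,\mathrm{Cov}_t(g_t,y_t)+p_t/R.$$
Summing gives $\sum_{t\le t_*}p_t\,\mathrm{Cov}_t(g_t,y_t)\le\mathbb E\tau/2R$. By (11), the first terms in (9) sum to at most $\frac13\mathbb E\sum_tc_t+\mathbb E\tau/6R+6$.

**Step 3: the bias caused by stopping.** For $t<\tau$ we have $\|w_t\|<6$, so $\|y_t\|<7$. Each step moves $y_t$ by at most $1/R$. Hence $y_1,\dots,y_{\tau+1}$ are all within distance $16$ of each other.

Fix one tree noise $\xi$. Let $t_0,\dots,t_1$ be the consecutive rounds, up to $t_*$, in which it is a summand of $b_t$. Put $m_t=\mathbb E_t\xi$. Then $m_{t_0}=0$, because $\xi$ is independent of the event $\tau\ge t_0$.

Since $-Pg_t=y_{t+1}-y_t$, the contribution of $\xi$ to the second terms in (9) is
$$\mathbb E\sum_{t=t_0}^{\min(t_1,\tau)}\langle y_{t+1}-y_t,m_t\rangle\le16\sum_{t=t_0}^{t_1-1}p_{t+1}\|m_{t+1}-m_t\|,$$
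where we summed by parts.

Let $\pi_t=\Pr(\tau=t)$. Then
$$p_{t+1}(m_{t+1}-m_t)=-\mathbb E\big[(\xi-m_t)1_{\tau=t}\big].$$
The moment generating function of $\xi$ is at most twice the Gaussian one. By Jensen's inequality, $\|\mathbb E[\xi\mid E]\|\le\sigma\sqrt{2\ln(2/\Pr(E))}$ for every event $E$ of positive probability. Since $\pi_t\le p_t$, it follows that
$$p_{t+1}\|m_{t+1}-m_t\|\le2\sigma\pi_t\sqrt{2\ln(2/\pi_t)}.$$

Each round involves at most $L$ tree noises. By concavity, $\sum_t\pi_t\sqrt{2\ln(2/\pi_t)}\le\sqrt{2\ln(2T)}$. So the second terms in (9) sum to at most $C\sigma L^{3/2}$. ∎

## B Proofs for the Lower Bound (Section 4)

*Proof of Lemma 11.* Let $z_i=\beta v+\xi_i$ and $X=\langle\hat x,v\rangle$. Define
$$\varphi(x)=\min\{1,e^{\lambda(x-1/8)}\},\qquad\lambda=d/32.$$
The gradient in $v$ of the log-density of $(v,z_1,\dots,z_m)$ is $-dv+d\beta\sum_i\xi_i$. The output $\hat x$ depends on $v$ only through the $z_i$. Integrating by parts in $v$, with the $z_i$ fixed, gives
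$$\mathbb E[X\varphi(X)]=\frac1d\mathbb E\big[\|\hat x\|^2\varphi'(X)\big]+\beta\sum_{i=1}^m\mathbb E\big[\langle\hat x,\xi_i\rangle\varphi(X)\big].\tag{12}$$

Fix $i$, and let $\hat x'$ be the output when $\xi_i$ is replaced by an independent copy. Put
$$Y=\langle\hat x,\xi_i\rangle\,\varphi(\langle\hat x,v\rangle),\qquad Y'=\langle\hat x',\xi_i\rangle\,\varphi(\langle\hat x',v\rangle).$$
Both are at most $\|\xi_i\|$ in absolute value. Condition on all the vectors, and apply privacy to the positive and negative parts. Since $\mathbb E\|\xi_i\|\le1$, we get
$$\mathbb EY\le e^\epsilon\,\mathbb EY'_+-e^{-\epsilon}\,\mathbb EY'_-+2\delta.$$

The vector $\xi_i$ is independent of $(\hat x',v)$, and this pair has the same law as $(\hat x,v)$. Hence $\mathbb EY'_+=\mathbb EY'_-\le\mathbb E\varphi(X)/\sqrt{2\pi d}$. As $\epsilon\le1$, it follows that
$$\mathbb EY\le\frac{\epsilon}{\sqrt d}\,\mathbb E\varphi(X)+2\delta.$$

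Insert this into (12), and use $\varphi'\le\lambda\varphi$ and $\beta m\epsilon/\sqrt d\le1/32$. The result is
$$\mathbb E\big[(X-\tfrac1{16})\varphi(X)\big]\le2\beta m\delta.$$
The function $(x-\frac1{16})\varphi(x)$ is at least $\frac1{16}$ for $x\ge\frac18$, and at least $-e^{-\lambda/16}/(e\lambda)$ everywhere. Therefore
$$\Pr(X\ge\tfrac18)\le32\beta m\delta+\frac{512}{ed}\,e^{-d/512}\le\frac{\delta\sqrt d}\epsilon+e^{-d/512}.\qquad∎$$
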